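# The Critical Evaluation Budget of Reward Profiling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward profiling (Ahmed et al. 2025) spends extra rollouts in each iteration to decide whether to accept, reject or blend a policy gradient update. We determine how many are needed before the final return improves, on an explicit $d$-dimensional one-step task with a Gaussian policy and binary rewards. Our lower bounds hold for every rotation-equivariant base update, such as REINFORCE without momentum, and every wrapper that moves along the proposed line without seeing its direction. Such a wrapper may use past returns, sequential tests and adaptive step sizes.

Let each of $T$ iterations use one training rollout and $E$ evaluation rollouts, with $T$ large, $E$ polynomial in $T$ and $\ln T\le d\le T^{1/20}$. If evaluations stay within one REINFORCE step of size $\eta\le2$, the largest possible improvement over tuned REINFORCE is the factor $1+\eta^2E/4$, up to $1+O(1/d)$. For accept/reject wrappers with arbitrary step sizes, the optimal median gap is $\Theta(\min\{d^3/T,\ d/\sqrt{E\ln T}\})$. These wrappers therefore gain at most a constant factor until $E$ reaches order $T^2/(d^4\ln T)$.

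## 1 Introduction

Policy gradient (PG) updates are noisy, and many of them lower the return. Ahmed et al. (2025) propose to check each update before using it. Their Lookback, Mix-up and Three-Points rules estimate the returns of two or three policies on the segment between the old and new parameters, and keep the best one.

They allot $O(\epsilon^{-2}\ln(T/\delta))$ rollouts to each estimate and argue that the check does not slow convergence. From experiments, they also suggest that there is a *critical evaluation budget*, by analogy with the critical batch size of SGD. Their analysis does not say when the check does better than the base method, or whether a cleverer check could do so more cheaply. We ask:

> *How many evaluation rollouts does a wrapper need before it beats the same gradient method with well-chosen step sizes?*

We answer this with matching bounds on one explicit family of tasks. A guarantee that covers all tasks must cover this family, so the lower bounds limit such guarantees too. Our contributions are as follows.

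**A model of profiling (§4).** The wrapper may evaluate any policies on the proposed line and then move anywhere on it. It may remember everything and may know the task, but it cannot see the direction of the current proposal. The base update may be any rotation-equivariant function of its current rollouts.

**The value of an evaluation rollout (§5).** In this model, evaluating a policy at KL divergence $\mathrm{KL}$ from the current one is worth at most $2\,\mathrm{KL}/(d-1)$ training rollouts (Theorem 1). Accept/reject wrappers obey a second bound that does not involve the step size (Theorem 2). For REINFORCE proposals, both bounds are attained in the range of $d$ and $E$ stated above (Theorem 3).

**The critical budget (§6).** In that range, the critical budget is $4/\eta^2$ at step size $\eta$. For accept/reject wrappers with freely chosen steps, it has order $T^2/(d^4\ln T)$. The convergence proof of Ahmed et al. uses a budget of order $\sqrt T\ln(T/\delta)$ with $\eta\asymp T^{-1/2}$, which is polynomially below both thresholds.

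## 2 Related Work

Two lines of work are relevant: (*i*) methods that check an update before taking it, and (*ii*) lower bounds for noisy optimization.

(*i*) **Checked updates.** Safe policy gradient methods choose step and batch sizes that certify improvement (Papini et al. 2019). The stochastic three points method compares the current point with two opposite perturbations (Bergou et al. 2020). Acceptance margins for noisy comparisons appear in Markon et al. (2001). Zhou and Jiang (2026) and Zhou and Spall (2026) prove convergence of random search with such margins. Our upper bounds use these margins, the finite differences of Kiefer and Wolfowitz (1952), and the drift method of Hajek (1982). Their role is to show that the lower bounds are tight.

(*ii*) **Lower bounds.** Oracle lower bounds for derivative-free optimization (Shamir 2013) and policy optimization (Paczolay et al. 2026; Cesani et al. 2026) count all samples alike. On our task, such a bound cannot exceed order $d^3/(TE)$, since REINFORCE attains this by training on every rollout.

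The closest work concerns evolution strategies. Beyer (2001) derives, by progress-rate approximations, a residual error proportional to dimension times noise strength. Jägersküpper (2008) proves lower bounds for isotropic sampling without noise. Astete-Morales et al. (2015) show that strategies without large mutations cannot beat the rate $N^{-1/2}$ with $N$ noisy evaluations.

Our proposals carry gradient information, and their length is unrestricted. Moreover, for $d\ge\ln T$, the evaluation term in Theorem 2 is $(E\ln T)^{-1/2}$ in place of $(ET)^{-1/2}$: evaluations from different iterations hardly add up. The proofs combine the integration by parts behind the van Trees inequality (Gill and Levit 1995) with the completion of squares used to prove Hardy's inequality. We apply them afresh in every iteration.

## 3 Preliminaries

Fix $d\ge9$ and put $w=d^2$. The task has one step. An action $a\in\mathbb R^d$ earns return $1$ with probability
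$$r(a)=\tfrac12\exp\big(-\|a\|^2/(2w)\big),$$
and $0$ otherwise. The policy is $\pi_\theta=\mathcal N(\theta,I)$. Returns are bounded and the Fisher matrix is $I$, so the assumptions of Ahmed et al. hold. The expected return is
$$J(\theta)=J^*\exp\Big(-\frac{\|\theta\|^2}{2(w+1)}\Big),\qquad J^*=\frac12\Big(\frac w{w+1}\Big)^{d/2}\ge\frac12e^{-1/(2d)}.$$

Training starts at a point with $\|\theta_0\|=1$. Write $\Delta_t=J^*-J(\theta_t)$ for the gap and $V_t=\|\theta_t\|^{-2}$. From $x/(1+x)\le1-e^{-x}\le x$ we get
$$\Delta_t\le\frac{\|\theta_t\|^2}{4w},\qquad \frac1{\Delta_t}\le\frac{1+2(w+1)V_t}{J^*}.\tag{1}$$

By REINFORCE we mean the one-sample estimator with baseline $1/2$. It plays $\theta+z$ with $z\sim\mathcal N(0,I)$, observes the return $R$, and sets $G=(R-\frac12)z$. Then $\mathbb E\,G=\nabla J(\theta)$ and $\mathbb E\|G\|^2=d/4$.

The letters $c$ and $C$ denote positive absolute constants. Our $E$ counts all evaluation rollouts of an iteration, so it is two or three times the per-policy budget of Ahmed et al.

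## 4 Profiling Framework

In a **profiled method**, iteration $t$ has three steps.

1. *Propose.* The base method plays $n$ actions $\theta_t+z_i$ drawn from $\pi_{\theta_t}$ and observes their returns $R_i$. It proposes a displacement $D_t=U_t(z_1,\dots,z_n;R_1,\dots,R_n)$. The map $U_t$ may depend on the past and on a random seed, but it is *equivariant*: applying an orthogonal matrix to every $z_i$ applies it to $D_t$.
2. *Evaluate.* The wrapper draws at most $E$ rollouts from policies $\theta_t+\lambda D_t$ and sees their returns. It chooses each $\lambda\in\mathbb R$, and when to stop, adaptively.
3. *Move.* The wrapper chooses $\lambda_t\in\mathbb R$ and sets $\theta_{t+1}=\theta_t+\lambda_tD_t$.

The wrapper's choices may depend on everything before iteration $t$, on the returns seen in iteration $t$, on $\|D_t\|$ and on the seed. They may not depend on the direction of $D_t$.

Equivariant updates include minibatch REINFORCE with any scalar baseline and step size, natural gradient steps, and plain gradient ascent on the PPO surrogate. The model excludes momentum, coordinatewise scaling and restoring older checkpoints. It also excludes training on the actions of evaluation rollouts. Ahmed et al. reuse those rollouts in their experiments, but not in the algorithm they analyze.

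A **selection wrapper with spread $\Lambda\ge1$** fixes a length $\ell_t$ before evaluating. It evaluates only within distance $\Lambda\ell_t$ of $\theta_t$, and then either stays or moves by at least $\ell_t$. Every accept/reject test between two policies has spread $1$, including Lookback and Mix-up. Three-Points with mixing weight $\lambda>0$ has spread $1/\lambda$.

The following wrappers attain our bounds.

> **Algorithm 1: Two wrappers for REINFORCE**
>
> **Input:** horizon $T$, budget $E=2m$, and a variant.
>
> For $t=0,\dots,T-1$, draw $G_t$ and update as follows. Each $\hat J$ averages $m$ fresh returns.
>
> **Weighted** (with step $\eta$). Let $q=\eta^2E/4$, $\kappa=e^{-2/d}/(2w)$ and $\alpha_t=1/(T^{2/3}+(t-T^{3/4})_+)$. Set
> $$\theta_{t+1}=\theta_t+\frac{\alpha_t}{\kappa(1+q)}\Big(1+\frac{\eta E}2\big[\hat J(\theta_t+\eta G_t)-\hat J(\theta_t-\eta G_t)\big]\Big)G_t.$$
>
> **Margin** (with the halving schedule $\eta_t$ of Appendix A.6). Move to $\theta_t+\eta_tG_t$ if
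> $$\hat J(\theta_t+\eta_tG_t)-\hat J(\theta_t)\ge\tfrac14\sqrt{(\ln T)/m},$$
> and stay otherwise.

For $E=0$, the Weighted variant is REINFORCE with a deterministic step schedule. We call it **tuned REINFORCE**. For $E>0$, it evaluates behind the current policy and may step backwards. The Margin variant is Lookback with a margin.

## 5 Convergence Analysis

We begin with a bound for all wrappers. All proofs are in Appendix A.

**Theorem 1 (Value of an evaluation).** *For a profiled method on the task of §3, let*
$$N_{\rm eff}=nT+\frac1{d-1}\,\mathbb E\sum_j\|y_j\|^2,$$
*where $j$ runs over all evaluation rollouts, and $y_j$ is the displacement of the evaluated policy from the policy current at that time. Then*
$$\mathbb E\,\Delta_T\ \ge\ \Big(1-\frac6d\Big)\frac{d^3}{4(N_{\rm eff}+d^5)}.$$

Since $\|y\|^2=2\,\mathrm{KL}(\pi_{\theta+y}\|\pi_\theta)$, this is the exchange rate stated in the introduction. A small trust region makes evaluations nearly worthless.

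Theorem 1 leaves room for long proposals. A selection wrapper, however, must take a step comparable to the one it tests, and long steps are harmful near the optimum.

**Theorem 2 (Selection wrappers).** *Let $T\ge2$, $E\ge1$ and $\delta\in(0,1)$. For a profiled method on the task of §3 whose wrapper is a selection wrapper with spread $\Lambda$, with probability at least $1-\delta$,*
$$\min_{t\le T}\Delta_t\ \ge\ c\,\delta\left(d^2+\frac{nT}{d^3}+T^{8/(d-1)}\,\frac{\Lambda\sqrt{E\ln T}}d\right)^{-1}.$$

This holds for the best iterate and for every step-size rule. When $d\ge\ln T$, the factor $T^{8/(d-1)}$ is at most $e^9$.

**Theorem 3 (Attainment).** *Fix $k\ge1$ and let $T$ be sufficiently large in terms of $k$. Consider the task of §3 with $9\le d\le T^{1/20}$, and let $E\le T^k$ be even.*

*(a) For $0<\eta\le2$, the Weighted variant satisfies*
$$\mathbb E\,\Delta_T\le\Big(1+\frac Cd\Big)\frac{d^3}{4T(1+\eta^2E/4)}.$$

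*(b) If $d\ge\ln T$ and $E\ge\sqrt T$, the Margin variant satisfies $\Delta_T\le Cd/\sqrt{E\ln T}$ with probability at least $1-1/T$.*

**Remark 1.** The lower bounds are non-asymptotic. We have not optimized the exponent $1/20$ in the upper bounds.

## 6 The Critical Evaluation Budget

In this section $n=1$, and $T,d,E$ are as in Theorem 3.

**Corollary 1 (Fixed step).** *Let $D_t=\eta G_t$ with $0<\eta\le2$. Among wrappers that evaluate within distance $\|D_t\|$ of $\theta_t$, the optimal value of $\mathbb E\,\Delta_T$ is*
$$\big(1+O(1/d)\big)\,\frac{d^3}{4T(1+\eta^2E/4)}.$$

Indeed, $N_{\rm eff}\le\frac d{d-1}T(1+\eta^2E/4)$ and $d^5\le T/d$, so Theorems 1 and 3(a) match. Thus $E_{\rm crit}=4/\eta^2$ evaluation rollouts buy what one additional REINFORCE step buys.

The convergence proof of Ahmed et al. takes $\eta$ of order $T^{-1/2}$ and estimation accuracy of order $T^{-1/4}$. For fixed $\delta$, it therefore spends order $T^{3/2}\ln T$ evaluation rollouts in total. On our task these are worth $O(\sqrt T\ln T)$ training rollouts, against the $T$ that REINFORCE already uses. At these parameters, no wrapper in Corollary 1 improves on tuned REINFORCE by more than a factor $1+O(1/d)+o(1)$.

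**Corollary 2 (Arbitrary steps).** *Suppose also that $d\ge\ln T$ and $E\ge2$. Among profiled methods with selection wrappers of a fixed spread, the optimal median of $\Delta_T$ is*
$$\Theta\Big(\min\Big\{\frac{d^3}T,\ \frac d{\sqrt{E\ln T}}\Big\}\Big).$$

The lower bound is Theorem 2 with $\delta=1/3$, since $d^2\le T/d^3$. For the upper bound, use tuned REINFORCE and Markov's inequality when the first term is smaller. Otherwise $E\ge\sqrt T$, and Theorem 3(b) applies. The two terms meet at
$$E_{\rm crit}=\frac{T^2}{d^4\ln T}.$$

Corollary 2 can also be read in terms of a polynomially small target gap $\epsilon$. With $Cd^3/\epsilon$ iterations, no evaluations are needed. With fewer than $cd^3/\epsilon$ iterations, the necessary and sufficient budget is
$$E=\Theta\Big(\frac{d^2}{\epsilon^2\ln T}\Big).$$
So saving a large constant factor in iterations costs the same order of budget as saving a polynomial factor. At $d=\lceil\ln T\rceil$ this budget has order $\epsilon^{-2}\ln T$, which is what Ahmed et al. prescribe for accuracy $\epsilon$.

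## 7 Conclusion and Open Challenges

On the task studied here, a wrapper that judges updates by their returns needs a large evaluation budget to improve on step-size tuning. We located that budget for fixed steps and for accept/reject rules with arbitrary steps. The results concern the optimality gap. They do not rule out benefits for badly tuned methods, or protection against rare destructive updates.

Three questions remain. The first is to extend the bounds to momentum and to tasks without rotational symmetry. The second is to find the right form of the factor $T^{8/(d-1)}$ in fixed dimension. The third is to find the constant in Corollary 1 when all blends must lie in $[0,1]$.

# Appendix

**Organization.** Sections A.1 and A.2 analyze a single iteration. Sections A.3 and A.4 prove the lower bounds, and Sections A.5 and A.6 prove the upper bounds.

## A Proofs

### A.1 Symmetrization and the Score Identity

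Condition on everything before iteration $t$. This fixes $\rho=\|\theta_t\|>0$, $V=\rho^{-2}$, and the rules used in the iteration.

Keep these rules fixed, and rotate $\theta_t$ and all the $z_i$ together. Every success probability is unchanged, as is $\|D_t\|$. Hence the wrapper makes the same choices, and $\theta_{t+1}$ is rotated too. The joint law of $\|\theta_{t+1}\|$ and the evaluation distances therefore does not depend on the direction of $\theta_t$. To compute it, we may take
$$\theta_t=\rho e,\qquad e\text{ uniform on the unit sphere},$$
with $e$ independent of the $z_i$ and the seed. In the one-step estimates below, expectations refer to this experiment.

Let $X$ consist of the seed, the $z_i$ and all returns of the iteration. Each rollout has an outcome $x\in\{0,1\}$ and a success probability
$$\mu=\text{const}\cdot\exp\big(-\|\rho e+y\|^2/(2v)\big)\le\tfrac12.$$
Here $(y,v)=(z_i,w)$ for training and $(y,v)=(\lambda D_t,w+1)$ for evaluation. Each $y$ is determined by earlier data. So the conditional density of $e$ given $X$ is proportional to the smooth positive function $L(e)=\prod\mu^x(1-\mu)^{1-x}$.

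The spherical gradient of $\ln L$ is
$$S=-\rho\sum_{\text{rollouts}}\frac{x-\mu}{1-\mu}\cdot\frac{y_\perp}v,\qquad y_\perp=y-\langle y,e\rangle e.\tag{2}$$
Write $S=S_{\rm tr}+S_{\rm ev}$ for the training and evaluation parts. Given $e$, the $z_i$ and the seed, the coefficients $(x-\mu)/(1-\mu)$ are martingale differences with values in $[-1,1]$. Since $\mathbb E\|z_{i,\perp}\|^2=d-1$,
$$V\,\mathbb E\|S_{\rm tr}\|^2\le\frac{n(d-1)}{w^2},\qquad V\,\mathbb E\|S\|^2\le\frac{n(d-1)+\mathbb E\sum_j\|y_j\|^2}{w^2},\tag{3}$$
where $j$ runs over the evaluations of this iteration.

**Lemma 1 (Score identity).** *Let $u$ be a unit vector determined by $X$, and let $\xi=\langle e,u\rangle$. Let $\varphi$ be a locally Lipschitz function on $(-1,1)$, also determined by $X$, with $|\varphi|+(1-\xi^2)|\varphi'|=O(1/(1-\xi^2))$. Then*
$$(d-1)\,\mathbb E[\xi\varphi(\xi)\mid X]=\mathbb E\big[(1-\xi^2)\varphi'(\xi)+\varphi(\xi)\langle u,S\rangle\mid X\big],$$
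*and $|\langle u,S\rangle|\le\sqrt{1-\xi^2}\,\|S\|$. The same holds with $S_{\rm tr}$ in place of $S$ if the evaluation returns are omitted from $X$.*

*Proof.* On the sphere, $\nabla\xi=u-\xi e$ has squared norm $1-\xi^2$ and divergence $-(d-1)\xi$. Since $S$ is tangent, $\langle u,S\rangle=\langle\nabla\xi,S\rangle$, which gives the inequality.

For the identity, apply the divergence theorem to $L\varphi(\xi)\nabla\xi$ on $\{|\xi|\le1-h\}$. The boundary flux is $O(h^{(d-3)/2})$, which vanishes as $h\to0$. All terms are integrable, because the density of $\xi$ given $X$ is $O((1-\xi^2)^{(d-3)/2})$. ∎

### A.2 The One-Step Inequality

For $p\ge1$ and $K>0$, define the convex function
$$\Psi(x)=\int_0^x\min\{1,(y/K)^{p-1}\}\,dy.$$
For $p=1$ it is the identity. In general,
$$x-K\le\Psi(x)\le x,\qquad 0\le(x\Psi')'\le p\Psi',\qquad x\Psi'\le p\Psi.\tag{4}$$
The second relation holds almost everywhere, and the third follows by integrating it.

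Write the move as $\theta_{t+1}-\theta_t=\rho su$, where $s\ge0$ and the unit vector $u$ are determined by $X$. With $\xi=\langle e,u\rangle$,
$$V_{t+1}=VY,\qquad Y=\frac1{1+s^2+2s\xi}\le\frac1{1-\xi^2}.\tag{5}$$
In particular, $\theta_{t+1}\ne0$ almost surely.

**Lemma 2 (One step).** *Let $\varphi=VY\,\Psi'(VY)$. Then $0\le(1-\xi^2)\varphi\le V$, and*
$$\mathbb E[\Psi(V_{t+1})-\Psi(V)\mid X]\le\mathbb E\left[\varphi\left(\frac{2s\sqrt{1-\xi^2}\,\|S\|}{d-1}-\Big(1-\frac{4p}{d-1}\Big)s^2\right)\,\Big|\,X\right].$$

*Proof.* The first claim follows from (5) and $\Psi'\le1$. By convexity,
$$\Psi(VY)-\Psi(V)\le\Psi'(VY)\,V(Y-1)=-\varphi\,(s^2+2s\xi).$$
Since $dY/d\xi=-2sY^2$, relations (4) and (5) give $-2sp\,\varphi\le(1-\xi^2)\varphi'\le0$. Lemma 1 therefore applies and yields
$$\mathbb E[-2s\xi\varphi\mid X]\le\frac1{d-1}\,\mathbb E\big[\varphi\,\big(4ps^2+2s\sqrt{1-\xi^2}\,\|S\|\big)\mid X\big].$$
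Combining the two displays proves the lemma. ∎

### A.3 Proof of Theorem 1

Take $p=1$. Maximizing over $s$ shows that the factor multiplying $\varphi$ in Lemma 2 is at most
$$\frac{(1-\xi^2)\|S\|^2}{(d-1)(d-5)}.$$
Hence one iteration satisfies
$$\mathbb E\,V_{t+1}\le V+\frac{V\,\mathbb E\|S\|^2}{(d-1)(d-5)}.$$
Insert (3), average over the past, and sum over $t$. This gives
$$\mathbb E\,V_T\le1+\frac{N_{\rm eff}}{(d-5)w^2}.$$
By (1), and since $(d-5)w^2\big(1+\frac1{2(w+1)}\big)\le d^5$,
$$\mathbb E\frac1{\Delta_T}\le\frac{4e^{1/(2d)}(w+1)}{(d-5)w^2}\,(N_{\rm eff}+d^5).$$
Jensen's inequality gives $\mathbb E\,\Delta_T\ge1/\mathbb E[1/\Delta_T]$. Finally,
$$\frac{(1-5/d)\,e^{-1/(2d)}}{1+d^{-2}}\ge1-\frac6d.\qquad∎$$

### A.4 Proof of Theorem 2

Set
$$p=\frac{d-1}8,\qquad b=\frac{8\Lambda\sqrt E}{(d-1)w},\qquad V^*=2b\sqrt{\ln T},\qquad K=2V^*T^{1/p}.$$
We claim that every iteration satisfies
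$$\mathbb E\,\Psi(V_{t+1})\le\Psi(V)+\beta,\qquad \beta=\frac{8n}{dw^2}+\frac{2K}T.\tag{6}$$

**Near the optimum: $V\ge V^*$.** Write $\ell=\ell_t$. If $\ell>2\rho$, no permitted move decreases $\|\theta\|$, so the increment of $\Psi$ is nonpositive. We therefore work on the event $\ell\le2\rho$, which is determined by $X$.

Put $a_{\rm tr}=\sqrt{1-\xi^2}\,\|S_{\rm tr}\|/(d-1)$, and define $a_{\rm ev}$ likewise. The integrand in Lemma 2 is at most
$$\varphi\,(2sa_{\rm tr}-s^2/4)+\varphi\,(2sa_{\rm ev}-s^2/4).\tag{7}$$
The first term is at most $4\varphi a_{\rm tr}^2\le4V\|S_{\rm tr}\|^2/(d-1)^2$. By (3), its expectation is at most $8n/(dw^2)$.

All evaluation displacements lie on one line and have length at most $\Lambda\ell$. By (2),
$$\frac{\|S_{\rm ev}\|}{d-1}\le\frac{\rho\ell b}8\,|M|,$$
where $M$ is a sum of at most $E$ real martingale differences, each bounded by $E^{-1/2}$. Azuma's inequality gives $\mathbb P(|M|>x)\le2e^{-x^2/2}$.

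Let $\zeta=V/b\ge2\sqrt{\ln T}$. If $s=0$, the second term of (7) vanishes. Otherwise $s\ge\ell/\rho$. When $|M|\le\zeta$, we then have $a_{\rm ev}\le\ell/(8\rho)\le s/8$, so the term is nonpositive. In every case it is at most
$$\frac{4V\|S_{\rm ev}\|^2}{(d-1)^2}\le\frac{\ell^2b^2M^2}{16}\le\frac{bM^2}{4\zeta},$$
using $\ell^2\le4/V$. Its expectation is therefore at most
$$\frac b{4\zeta}\,\mathbb E[M^2;|M|>\zeta]\le\frac{b(\zeta^2+2)}{2\zeta}\,e^{-\zeta^2/2}\le b\,e^{-\zeta^2/4}\le\frac bT.$$
Here we used $\zeta^2\ge2$ and $\zeta e^{-\zeta^2/4}\le1$. Since $b\le K$, (6) follows.

**Far from the optimum: $V<V^*$.** Here we allow the wrapper a perfect line search. Let $X$ omit the evaluation returns, and let $u=D_t/\|D_t\|$, with $u$ arbitrary if $D_t=0$. By (5),
$$\Psi(V_{t+1})\le\psi:=\Psi\big(V/(1-\xi^2)\big).$$

Apply Lemma 1 with $\varphi=\xi\psi$. By (4), $0\le(1-\xi^2)\varphi'\le\psi\,(1-\xi^2+2p\xi^2)$. Also,
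$$|\xi|\sqrt{1-\xi^2}\,\|S_{\rm tr}\|\le\frac{d\xi^2}4+\frac{(1-\xi^2)\|S_{\rm tr}\|^2}d.$$
Using $2p\le d/4$ and $(1-\xi^2)\psi\le V$, we obtain
$$\mathbb E\big[\psi\,(d\xi^2/2-1)\mid X\big]\le\frac Vd\,\mathbb E\big[\|S_{\rm tr}\|^2\mid X\big].$$

Next, we have the pointwise bound
$$\psi\le2\Psi(2V)+\frac8d\,\psi\,(d\xi^2/2-1).$$
For $\xi^2\ge1/2$, it holds because $2-8/d\ge1$. For $\xi^2<1/2$, it holds because $\psi\le\Psi(2V)$ and $8/d\le1$. Taking expectations and using (3),
$$\mathbb E\,\Psi(V_{t+1})\le2\Psi(2V^*)+\frac{8n}{dw^2}.$$
Since $\Psi(2V^*)=K/(pT)$, this proves (6) again.

**Conclusion.** By (6), $\Psi(V_t)+(T-t)\beta$ is a nonnegative supermartingale with initial value at most $1+T\beta$. By the maximal inequality and (4), with probability at least $1-\delta$,
$$\max_{t\le T}V_t\le\frac1\delta\Big(1+\frac{8nT}{d^5}+3K\Big).$$
By (1), $1/\Delta_t\le3+5d^2V_t$. The theorem follows from
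$$d^2K=\frac{32\,T^{8/(d-1)}\Lambda\sqrt{E\ln T}}{d-1}.\qquad∎$$

### A.5 Proof of Theorem 3(a)

Put $\sigma=\eta/2$, so that $q=\sigma^2E$ and $\eta G=\pm\sigma z$. The update is $\theta_{t+1}=\theta_t+\alpha_tg_t$, where
$$g=\frac{(R-\frac12+qF)\,z}{\kappa(1+q)},\qquad F=\frac{\hat J(\theta+\sigma z)-\hat J(\theta-\sigma z)}{2\sigma}.$$
If $E=0$, omit $F$. Given $z$, the variable $F$ is independent of $R$ and has variance at most $1/(4q)$. Its conditional mean $f(z)$ is odd in $z$, and $|f(z)|\le|\langle\theta,z\rangle|/(2w)$. The odd part of $z\mapsto r(\theta+z)$ obeys the same bound.

**Mean.** We have $\mathbb E[(R-\frac12)z]=\nabla J(\theta)$ and $\mathbb E[Fz]=\nabla_\theta\mathbb E\,J(\theta+\sigma z)$. Both have the form
$$-\frac1{2w}\Big(\frac wv\Big)^{d/2+1}e^{-\|\theta\|^2/(2v)}\,\theta,\qquad w\le v\le w+2.$$
On the ball $\|\theta\|^2\le2$, the coefficient of $-\theta$ is at least $e^{-(d+3)/w}/(2w)\ge\kappa$. Hence $\langle\theta,\mathbb E\,g\rangle\le-\|\theta\|^2$ there.

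**Second moment.** Only the odd part of $r(\theta+z)$ contributes to the cross term. Since $\mathbb E[\|z\|^2\langle\theta,z\rangle^2]=(d+2)\|\theta\|^2$,
$$\mathbb E\big[\|z\|^2(R-\tfrac12+qF)^2\big]\le\frac{(1+q)d}4+\frac{(2q+q^2)(d+2)\|\theta\|^2}{4w^2}.$$
Thus $\mathbb E\|g\|^2\le\nu+3d\|\theta\|^2$, where $\nu=e^{4/d}d^5/(1+q)$.

**Leaving the ball.** By Hoeffding's inequality, $q(F-f)$ is conditionally sub-Gaussian with scale $O(\sqrt q)$. So for every $h\ge2$, the conditional $L^h$ norm of $g$ on the ball is at most $C_hd^{5/2}$.

Expand
$$\|\theta_{t+1}\|^2=\|\theta_t\|^2+2\alpha_t\langle\theta_t,g_t\rangle+\alpha_t^2\|g_t\|^2$$
up to the first exit from the ball. The linear terms have nonpositive conditional means. By Burkholder's inequality, the maximum of their martingale part has $L^h$ norm
$$O_h\big(\sqrt T\,d^{5/2}T^{-2/3}\big)=O_h(T^{-1/24}).$$
The sum of the quadratic terms has $L^h$ norm $O_h(T^{-1/12})$. An exit requires these two quantities to total at least $1$. Its probability is therefore $O_h(T^{-h/24})$ for every $h$.

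**Recursion.** Let $x_t=\mathbb E[\|\theta_t\|^2;\text{ no exit by time }t]$. For large $T$ we have $3d\alpha_t\le1/d$, so
$$x_{t+1}\le\big(1-(2-1/d)\alpha_t\big)x_t+\alpha_t^2\nu.$$
Put $\nu'=\nu/(1-1/d)$. Since $\alpha_t(1-\alpha_t)\le\alpha_{t+1}$, induction gives
$$x_t\le\nu'\alpha_t+\prod_{j<t}(1-\alpha_j).$$
At $t=T$, the product is at most $\exp(-T^{1/12})$, and $\alpha_T\le1/(T(1-1/d))$. By (1),
$$\mathbb E\,\Delta_T\le\frac{e^{4/d}}{(1-1/d)^2}\cdot\frac{d^3}{4T(1+q)}+O_h(T^{-h/24}).$$
Since $q\le T^k$, taking $h=24(k+2)$ completes the proof. ∎

### A.6 Proof of Theorem 3(b)

**The test.** Let $\tau=\frac14\sqrt{\ln T}$, and suppose $\|\theta\|\le2$, so that $\mu=J(\theta)\in[0.4,0.5]$. Let $a(\mu')$ be the probability of accepting a proposal of value $\mu'\le1/2$. This function is nondecreasing. Write $a_0=a(\mu)$, $s^2=2\mu(1-\mu)\in[0.48,0.5]$, and $\bar\Phi$ for the standard normal tail.

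Since $m\ge\sqrt T/2$, the Berry–Esseen theorem gives $a_0=\bar\Phi(\tau/s)+O(T^{-1/4})$. As $\tau^2/(2s^2)\le(\ln T)/15$, for large $T$ we have
$$a_0\ge\alpha:=T^{-1/8}.$$

Fix a constant $A$, and consider $\mu'=\mu+A/(\tau\sqrt m)\le1/2$. The variance of the comparison is no smaller than it is at $\mu'=\mu$. So for large $T$,
$$a(\mu')\ge\bar\Phi\big((\tau-A/\tau)/s\big)-O(T^{-1/4}).$$
For $0\le h\le x$, a shift of the Gaussian integral gives $\bar\Phi(x-h)\ge e^{hx/2}\bar\Phi(x)$. With monotonicity, this yields
$$a(\mu')\ge\tfrac12e^Aa_0\quad\text{whenever}\quad\mu'\ge\mu+\frac A{\tau\sqrt m}.\tag{8}$$

**The drift.** Write the proposal as $\theta+\sigma\omega$, with $\sigma=\eta_t/2$ and $\omega=(2R-1)z$. The density of $\omega$ relative to $\mathcal N(0,I)$ is
$$r(\theta+\omega)+1-r(\theta-\omega)\in[\tfrac12,\tfrac32].$$
Suppose $\sigma^2\ge\sigma_*^2:=2dA/(\tau\sqrt m)$, and put $H_t=\exp(\|\theta_t\|/\sigma)$.

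First let $4\sigma d\le\|\theta\|\le2$, and put $e=\theta/\|\theta\|$. Then
$$\frac{\|\theta+\sigma\omega\|-\|\theta\|}\sigma\le\langle e,\omega\rangle+\frac{\|\omega\|^2}{8d}.$$
The exponential of the right side has expectation at most $C$. Proposals that increase $\|\theta\|$ are accepted with probability at most $a_0$. They therefore add at most $Ca_0H_t$ to the expected increment of $H_t$.

With probability at least $c$, we have $\langle e,\omega\rangle\le-2$ and $\|\omega\|^2\le8d$. Such a proposal lowers $\|\theta\|$ by at least $\sigma$, and raises $J$ by at least
$$0.4\cdot\frac{\sigma\|\theta\|}{2(w+1)}\ge\frac{\sigma^2}{2d}\ge\frac A{\tau\sqrt m}.$$
By (8), these proposals subtract at least $ce^Aa_0H_t$. All other proposals contribute nonpositively. If $A$ is a large enough absolute constant, the expected increment is at most $-a_0H_t$.

If instead $\|\theta\|<4\sigma d$, then $\mathbb E\,H_{t+1}\le e^{4d}\,\mathbb E\,e^{\|z\|}\le e^{5d}$. So throughout $\|\theta_t\|\le2$,
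$$\mathbb E[H_{t+1}\mid\theta_t]\le(1-\alpha)H_t+e^{5d}.\tag{9}$$

**The schedule.** In epoch $j=0,1,\dots$, use $\sigma_j=2^{-j}/(20d)$ for $\lceil20d/\alpha\rceil$ iterations. Continue the last epoch with $\sigma_j\ge\sigma_*$ until time $T$. For large $T$ we have $\sigma_0\ge\sigma_*$, because $d^3=o(\sqrt m)$. There are $O(k\ln T)$ epochs, each needing $O(dT^{1/8})$ iterations, so the schedule fits.

Suppose an epoch with parameter $\sigma$ starts with $\|\theta\|\le20\sigma d$, as the first one does. Discard paths after they leave the ball of radius $2$. By (9) and $1/\alpha\le e^d$, the expectation of $H$ after $i$ steps is at most
$$(1-\alpha)^ie^{20d}+e^{6d}.$$
Leaving the ball requires $H>e^{40d}$, which has probability at most $2e^{-20d}$ per step. At the end of the epoch, the expectation is at most $2e^{6d}$. Hence $\|\theta\|>10\sigma d$ has probability at most $2e^{-4d}$. Outside these events, the next epoch starts as required.

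Since $d\ge\ln T$, the total failure probability is at most $4Te^{-4d}\le1/T$. The last epoch has $\sigma<2\sigma_*$, so on success $\|\theta_T\|\le20\sigma_*d$. By (1),
$$\Delta_T\le100\,\sigma_*^2\le\frac{Cd}{\sqrt{E\ln T}}.\qquad∎$$
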